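# The Capacity of Intrinsic Privacy in Multi-Group Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private multi-group aggregation, each of $n$ users holds a value and a secret group, and a server estimates the sum of the values in every group. Since only the group must be hidden, the randomness of the values can replace added noise. We determine how much of this intrinsic privacy can be used when the value distributions are unknown and $(\epsilon,\delta)$-privacy must hold for all of them. The number of groups and $\epsilon$ are fixed, the group probabilities are bounded below, the server follows the scheme, and $\delta$ is a sufficiently small inverse polynomial in $n$.

For uniform values of $\log_2 n$ to $n$ bits, the largest information per user that a private scheme can collect is $(1-2^{1-r}+o(1))\ln n$ nats with $r$ rounds of queries to fresh users. With unrestricted interaction it is $(1+o(1))\ln n$. Our scheme attains these limits, and it learns per-group histograms on up to $n/\ln^2n$ symbols at the non-private rate. For values in $\{\pm1\}^d$ with $\ln n\ll d\le n^{o(1)}$, $r\ge2$ rounds and $b\to\infty$ bits per user, we prove that the minimax relative error is
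$$(1+o(1))\,\frac{d^2}{2\kappa n\min\{b\ln2,\ (1-2^{1-r})\ln n\}}$$
for an explicit constant $\kappa$. For larger $d$, up to $n/(\ln n)^{\omega(1)}$, its order is $d^2/(n\min\{b,\ln(n/d)\})$.

**Index Terms.** Local privacy, Pufferfish privacy, interaction, minimax estimation.

## I. Introduction

A pollster wants to know how different groups answer a long questionnaire. The respondents are willing to share their answers but not their group, which may be a religion or a medical condition. Answers are correlated with groups, so they cannot be sent in the clear.

Naim, D'Oliveira and El Rouayheb [1] formalized this as private multi-group aggregation (PMGA). Their privacy definition averages over the user's random value. As a result, their Query and Aggregate (Q&A) scheme has some privacy before any noise is added, which they call *intrinsic privacy*. Its level depends on the value distributions, which nobody knows. Without side information, Q&A must add enough noise to protect the entire record. They left open the optimal trade-off between privacy, communication and accuracy, and the role of mapping a large alphabet to a smaller one.

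This paper asks how much intrinsic privacy is available without side information. If the distributions were known, a user could send an arbitrarily long value and reveal nothing about the group. If the entire record is protected, a user can send only $O(1)$ nats. We show that the answer is $\ln n$ nats, and that each round of interaction closes half of the remaining gap to this limit. For aggregating vectors of subpolynomial dimension, hiding the group then acts as a communication constraint of $\log_2 n$ bits.

### A. Related Work

The definition in [1] is an instance of Pufferfish privacy [2]. Mechanisms that exploit a known distribution are studied under the names profile-based privacy [3] and perfect privacy [4]. Lopuhaä-Zwakenberg and Goseling [5] obtain a confidence set for the distribution from public data. They also show that pure privacy for all distributions is essentially ordinary local differential privacy (LDP). Aliakbarpour et al. [6] assume a known bound on the dependence between attributes. Juarez and Korolova [7] estimate group means by protecting both the group and the value. We use no public data and assume nothing about the value distributions.

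Under ordinary LDP with fixed $\epsilon$, a histogram on $M\le\sqrt n$ symbols has squared error of order $M/n$ [8], [9]. A mean in $\{\pm1\}^d$ with $d\le n$ has squared error of order $d^2/n$, even with interaction [10]. Joint privacy and communication constraints are treated in [11].

The closest analogue of our converse is due to Cheu et al. [12, Theorem 2.3]. They show that a private single-message shuffle protocol is $(\epsilon+\ln n,\delta)$-LDP. Our model has no shuffler, and the server knows who sent each answer.

We borrow several tools: random query matrices [1], subset selection [9], extremal staircase channels [13], blanket distributions [14], prefix trees with random signs [15], convex-hull quantizers [16], and Fisher information bounds in terms of mutual information [17].

### B. Contributions

Under the assumptions of Section II, we prove three theorems.

1. Every scheme that hides the group also hides the value, at level $(1-2^{1-r})\ln n+O(1)$ for $r$ rounds and with a larger $\delta$ (Theorem 1).
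2. A new scheme, Calibrated Q&A, reaches this level to first order. It uses earlier private answers to build queries under which longer answers are private (Theorem 2).
3. For high-dimensional binary vectors, we determine the order of the minimax error. We also determine its leading constant when $d=n^{o(1)}$ or when communication is the bottleneck (Theorem 3).

### C. Paper Organization

Section II gives the model and Section III states the results. Section IV describes the scheme. Section V compares different amounts of interaction, and Section VI concludes. The proofs are in the appendices.

### D. Notation

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, and information is measured in nats. The letter $C$ denotes a constant that depends only on the parameters $k,\epsilon,\tau$ below and may change from line to line.

## II. Problem Formulation

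There are $k\ge2$ groups and a finite alphabet $\mathcal V$. The records $X_i=(G_i,V_i)$, $i\in[n]$, are i.i.d., with $\Pr(G_i=g)=\theta_g$ and $\Pr(V_i=v\mid G_i=g)=p_g(v)$. An *instance* is a pair $(\theta,p)$ with $\min_g\theta_g\ge\tau$, where $\tau\in(0,1/k]$ is known. Nothing else about the instance is known.

A scheme uses public randomness $R$. At each step the server chooses a user and a query, as functions of $R$ and the earlier answers. The user replies using their record and private randomness. The transcript $\Pi$ consists of $R$ and all answers, and it takes finitely many values. All parties follow the scheme.

In an *$r$-round scheme*, the users are divided in advance into $r$ batches and each user answers once. Queries depend only on $R$ and the answers of earlier batches. We write $r=\infty$ for unrestricted schemes, which may also query a user repeatedly. Put
$$c_r=1-2^{1-r},\qquad c_\infty=1 .$$

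Every scheme satisfies
$$\Pr(\Pi=\pi\mid x_1,\dots,x_n)=\rho(\pi)\prod_{i}f_i(x_i).\tag{1}$$
Here $\rho(\pi)$ is the probability of the public randomness in $\pi$. The factor $f_i(x)\in[0,1]$ is the probability that user $i$, holding $x$, gives the answers in $\pi$ to the queries in $\pi$. We suppress its dependence on $\pi$. With $F_i(g)=\sum_vp_g(v)f_i(g,v)$ and $\bar F_i=\sum_g\theta_gF_i(g)$,
$$\Pr(\Pi=\pi\mid G_i=g)=\rho(\pi)F_i(g)\prod_{l\ne i}\bar F_l .\tag{2}$$

We use the three criteria of [1].

**(i) Communication.** A scheme uses $b$ bits per user if, for each value of $R$, there are at most $2^{nb}$ transcripts. Queries are not counted.

**(ii) Accuracy.** For vector values, the aggregate is $\mathbf S(g)=\sum_{i:G_i=g}V_i$. The relative error of an estimate is $n^{-2}\mathbb E\sum_g\|\hat{\mathbf S}(g)-\mathbf S(g)\|^2$.

**(iii) Privacy.** Fix $\epsilon>0$.

**Definition 1.** A scheme is *$(\epsilon,\delta)$-private* if, for every instance, user $i$, groups $g,g'$ and set $E$ of transcripts,
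$$\Pr(\Pi\in E\mid G_i=g)\le e^\epsilon\Pr(\Pi\in E\mid G_i=g')+\delta .\tag{3}$$

For one round, one instance and $\delta=0$, this is the definition in [1]. As there, the adversary may know the instance but does not know the user's value. We denote by $\mathcal E_r^*$ the infimum, over private $r$-round schemes with $b$ bits per user, of the worst relative error over instances.

**Remark 1.** Any gain over ordinary LDP needs $\delta>0$. If $\delta=0$, then (2) gives $F_i(g)\le e^\epsilon F_i(g')$ for every possible transcript and every $p$ of full support. Letting $p_g,p_{g'}$ tend to point masses gives $f_i(g,v)\le e^\epsilon f_i(g',v')$ for $g\neq g'$. The scheme is then $2\epsilon$-LDP for the whole record, as in [5, Proposition 4].

## III. Main Results

Define
$$\kappa=\kappa(\epsilon)=\max_{1\le \ell<k}\frac{\ell e^{2\epsilon}+k-\ell}{(\ell e^\epsilon+k-\ell)^2}\in\Big(\frac1k,1\Big).\tag{4}$$
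In asymptotic statements, $k,\epsilon,\tau$ and $r$ are fixed, and
$$\delta=n^{-\beta}\quad\text{for a fixed }\beta\ge r+2\quad(\beta\ge2\text{ if }r=\infty).\tag{5}$$

**Theorem 1 (Converse).** *Let $n\ge4$ and $1\le r\le\infty$. Every $(\epsilon,\delta)$-private $r$-round scheme satisfies*
$$\Pr(\Pi\in E\mid G_i=g,V_i=v)\le\Lambda_r\Pr(\Pi\in E\mid G_i=g')+\delta_r\tag{6}$$
*for every instance and all $i$, $g\ne g'$, $v$ and $E$. Here $\Lambda_r=e^{2\epsilon}n^{c_r}$, $\delta_\infty=en\delta$, and $\delta_r=Crn^{r/2}\sqrt\delta$ for finite $r$.*

The proof plants an atom of mass $w$ at $v$. If the earlier answers cannot detect the atom, the next query must be safe in its presence. This limits the next likelihood ratio to about $1/w$. Answers with likelihood ratios at most $\Lambda$ cannot detect an atom of mass $(n\Lambda)^{-1/2}$, which gives the recursion $\Lambda_{t+1}\approx\sqrt{n\Lambda_t}$.

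For the scheme, let each user pass their value through a fixed channel to obtain a *message* $Y_i\in\{0,1\}^m$, and put $M=2^m\ge2$. Let $\psi$ map messages into the unit ball of a Euclidean space, and let $\psi_g=\mathbb E[\psi(Y_i)\mid G_i=g]$.

**Theorem 2 (Calibrated Q&A).** *Let $2\le r<\infty$, $0<\eta\le\min\{1/2,\epsilon/8\}$ and $0<\delta<1$. Suppose that*
$$n\ge C\eta^{-5}\,r\ln(rM/\delta)\,M^{1/c_r}.\tag{7}$$
*Then the $r$-round scheme of Section IV has the following properties.*

1. *Each user sends at most $m+2\log(1/\eta)+C$ bits.*
2. *The scheme is $(\epsilon,\delta)$-private.*
3. *On every instance, its output $\hat T$ satisfies*
$$\mathbb E\sum_g\|\hat T_g-\theta_g\psi_g\|^2\le\frac1n\Big(\kappa^{-1/2}+C\eta+C\max_g\|\psi_g\|\Big)^2+4\delta .\tag{8}$$

With $r=\lceil\log m\rceil+2$ rounds we have $M^{1/c_r}\le2M$. We use this choice whenever interaction is unrestricted.

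**Corollary 1.** *Assume (5), let $n\to\infty$, and impose no communication constraint.*

1. *Let $\mathcal V=\{\pm1\}^d$ with $\log n\le d\le n$. At the instance where $\theta$ and all $p_g$ are uniform, the supremum of $\frac1n\sum_iI(V_i;\Pi)$ over private $r$-round schemes is $(c_r+o(1))\ln n$.*
2. *If $|\mathcal V|\le n/\ln^2n$, a private scheme with $O(\log\log n)$ rounds estimates the table $(\theta_gp_g(v))_{g,v}$ with total mean square error $O(1/n)$.*

**Theorem 3 (Optimal error).** *Let $\mathcal V=\{\pm1\}^d$ and $2\le r\le\infty$, and assume (5). Let $n\to\infty$ with*
$$b\to\infty,\qquad \frac d{\ln n}\to\infty,\qquad\frac{\ln(n/d)}{\ln\ln n}\to\infty .$$
*Put $L(x)=\min\{b\ln2,\ c_r\ln x\}$. Then*
$$(1-o(1))\frac{d^2}{2n}\max\Big\{\frac1{\kappa L(n)},\frac1{\ln(n/d)}\Big\}\le\mathcal E_r^*\le(1+o(1))\frac{d^2}{2\kappa nL(n/d)} .\tag{9}$$
*In particular, if $d=n^{o(1)}$ or $b\ln2\le c_r\ln(n/d)$, then*
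$$\mathcal E_r^*=(1+o(1))\frac{d^2}{2\kappa nL(n)} .$$
*In all cases, the two sides of (9) are within a factor $2k+o(1)$.*

## IV. The Calibrated Query and Aggregate Scheme

### A. Example: Two Groups with Known Distributions

Let $\mathcal V=\{\pm1\}$, $p_1(1)=3/4$ and $p_2(1)=1/4$. In Q&A, each row of the query lists each value once, and the intrinsic privacy level is $\ln3$. Consider instead the query
$$q=\begin{bmatrix}+1&-1&+1&+1\\-1&-1&+1&-1\end{bmatrix},$$
whose row $g$ lists each value in proportion to $p_g$. The user answers with a random column in which their group's row holds their value. The answer is uniform in both groups. It is therefore perfectly private, although no noise was added to the value.

The same construction works for any alphabet, but it needs every probability to small relative error. We learn these probabilities on longer and longer prefixes of the message. Once the distribution of a prefix is roughly known, the whole prefix can be reported privately, and this makes the next prefix cheaper to learn.

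### B. The General Scheme

Let $\nu_g$ be the distribution of the message in group $g$. Put
$$\gamma=\frac{\min\{\epsilon,1\}}5,\qquad\zeta=\frac{\tau\eta^2}2,\qquad n_0=\Big\lceil\frac{48M^{1/c_r}}{\gamma^2\zeta^2}\ln\frac{2krM}\delta\Big\rceil .$$
The prefix lengths are $j_t=\lceil(1-2^{-t})m/c_r\rceil$. They satisfy
$$j_0=0,\qquad j_{r-1}=m,\qquad 2j_t-j_{t-1}\le m/c_r+2.\tag{10}$$

**1) Calibration (rounds $t=1,\dots,r-1$).** This step is run in parallel for each group $g$, which we omit from the notation. Before round $t$, the server holds a distribution $u^{(t-1)}$ on $\{0,1\}^{j_{t-1}}$. Initially this is the point mass on the empty string. For $y\in\{0,1\}^{j_t}$, let $y^-$ be its prefix of length $j_{t-1}$, and define the distribution
$$\bar u^{(t)}(y)=2^{j_{t-1}-j_t}u^{(t-1)}(y^-).$$

The server queries $n_0$ fresh users. User $i$ is assigned a uniformly random function $\sigma_i:\{0,1\}^{j_t}\to\{\pm1\}$. A user in group $g$ answers, with probability $\gamma$, the pair $(y^-,\sigma_i(y))$, where $y$ consists of the first $j_t$ bits of $Y_i$. In every other case, the answer is a sample from $u^{(t-1)}$ together with an independent uniform sign.

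From the answers $(a_i,a_i')$, the server computes
$$\hat P(y)=\frac1{\gamma n_0}\sum_i\mathbf 1\{a_i=y^-\}\,a_i'\,\sigma_i(y).\tag{11}$$
It normalizes $\hat P+\zeta\bar u^{(t)}$ to a distribution $\hat\nu^{(t)}$. If that vector is zero or has a negative entry, it takes $\hat\nu^{(t)}$ to be uniform. Finally, it sets $u^{(t)}(y)=(\hat\nu^{(t)}(y)+2^{-j_t})/2$.

Write $\hat\nu_g$ and $\bar u_g$ for the distributions $\hat\nu^{(r-1)}$ and $\bar u^{(r-1)}$ of group $g$. Note that $\bar u_g\ge1/(2M)$.

**2) Queries (round $r$).** Let $K=\lceil4M/\eta^2\rceil$. Round $\hat s_g=(1-\eta)\hat\nu_g+\eta\bar u_g$ to a distribution $\check s_g$ whose entries are multiples of $1/K$. Each entry changes by at most $1/K\le\eta\hat s_g(y)/2$. Every remaining user is assigned a $k\times K$ matrix $q_i$. Row $g$ contains each message $y$ exactly $K\check s_g(y)$ times. All rows are ordered independently and uniformly at random.

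**3) User's answer.** With probability $1-\eta$, the user sets $\mathring Y_i=Y_i$. Otherwise the user draws $\mathring Y_i$ from $\bar u_{G_i}$. The user then sends a uniformly random column $A_i$ among those with $q_i(G_i,A_i)=\mathring Y_i$.

The rest of the privacy budget goes to a subset-selection report [9]. Let $\epsilon'=\epsilon-4\eta$ and $\kappa'=\kappa(\epsilon')$, and let $\ell$ attain the maximum in (4) for $\epsilon'$. For an $\ell$-subset $B\subset[k]$, put
$$\omega_g(B)=\frac{e^{\epsilon'\mathbf 1\{g\in B\}}}{\ell e^{\epsilon'}+k-\ell}.$$
Using fresh randomness, the user sends an $\ell$-subset $B_i$ drawn with probability proportional to $\omega_{G_i}(B_i)$.

**4) Server's estimation.** Write $\psi[s]=\sum_ys(y)\psi(y)$, and put
$$\tilde\psi_g=\frac{\psi[\check s_g]-\eta\psi[\bar u_g]}{1-\eta},\qquad\chi_g(B)=\frac{(k-1)\omega_g(B)-1+\kappa'}{k\kappa'-1}.$$
For each user of round $r$, the server forms
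$$Z_{i,g}=\frac{\omega_g(B_i)}{\kappa'}\cdot\frac{\psi(q_i(g,A_i))-\psi[\check s_g]}{1-\eta}+\chi_g(B_i)\,\tilde\psi_g .\tag{12}$$
The output $\hat T$ is the average of the vectors $(Z_{i,g})_{g\in[k]}$, projected onto the unit ball.

## V. Comparison of Interactive and Non-Interactive Schemes

The queries of Q&A do not depend on earlier answers, so Q&A is a one-round scheme in our terminology. The table shows what further rounds provide. It assumes (5), $\ln n\ll d\le n^{o(1)}$, and no communication constraint. Entries are given to first order.

| Rounds | Information per user | Minimax relative error |
|---|---|---|
| $1$ | $O(1)$ | $\Omega(d^2/n)$ |
| $2$ | $\frac12\ln n$ | $d^2/(\kappa n\ln n)$ |
| $3$ | $\frac34\ln n$ | $2d^2/(3\kappa n\ln n)$ |
| unrestricted | $\ln n$ | $d^2/(2\kappa n\ln n)$ |

The first row is proved in Appendices C and D. The last row is attained with $O(\log\log n)$ rounds and one answer per user, so repeated queries give no first-order gain.

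In this regime, the results also answer the question in [1] about reducing the alphabet. Mapping the $2^d$ values to at most $n$ messages loses nothing to first order, because no private scheme can make use of more.

Public data does not remove the limit. The proof of Theorem 1 for $r=\infty$ uses the privacy of user $i$ alone. If $n'$ further records are published in the clear, as in [5], the theorem holds with $n+n'$ in place of $n$.

## VI. Conclusion

When the value distributions are unknown, intrinsic privacy lets a user convey $\ln n$ nats to first order, and only interactive schemes can reach this limit. This suffices for histograms of nearly linear size at the non-private rate. For high-dimensional vectors, it gives exactly a logarithmic gain over ordinary LDP.

Two questions remain open. We have not determined the leading constant when $d$ is polynomial in $n$ and $b$ is large. Our scheme also relies on correctly computed queries, and we do not treat a server that deviates from it.

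## Appendix A. The Converse: Proof of Theorem 1

Fix an instance and $g,g',v$. For $w\in(0,1]$, obtain $p'$ from $p$ by replacing $p_g$ with $(1-w)p_g+w\mathbf 1_v$, where $\mathbf 1_v$ is the point mass at $v$. Primes on $F$ and $W$ refer to the instance $(\theta,p')$.

### A. Unrestricted Interaction

Take $w=1/n$. By (2), privacy at $p'$ gives
$$\sum_\pi\rho(\pi)\big(F_i'(g)-e^\epsilon F_i(g')\big)_+\prod_{l\ne i}\bar F_l'\le\delta .$$
We have $F_i'(g)\ge f_i(g,v)/n$ and $\bar F'_l\ge(1-1/n)\bar F_l$. Since $(1-1/n)^{n-1}\ge1/e$,
$$\sum_\pi\rho(\pi)\big(f_i(g,v)-ne^\epsilon F_i(g')\big)_+\prod_{l\ne i}\bar F_l\le en\delta .$$
This implies (6).

### B. Finitely Many Rounds

Let $H_t$ consist of $R$ and the answers before round $t$. For a user $i$ of round $t$, let $W_i(a\mid h,v)$ be the distribution of the answer $A_i$ given the record $(h,v)$. It is a function of $H_t$. Let $W_i(a\mid h)$ be its average over $p_h$, and let $\bar W_i(a)=\sum_h\theta_hW_i(a\mid h)$. Define
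$$\phi_i=\sum_a\big(W_i(a\mid g,v)-\Lambda_tW_i(a\mid g')\big)_+\in[0,1].$$

We prove by induction on $t$ that $\mathbb E_p\phi_i\le\delta_t$. This implies (6). Indeed, $H_t$ is independent of $X_i$, and the rest of the transcript is conditionally independent of $X_i$ given $(H_t,A_i)$. Moreover, $\Lambda_t\le\Lambda_r$ and $\delta_t\le\delta_r$.

For $t=1$, the distribution of $H_1$ does not depend on the instance. Privacy at $p'$ with $w=1$ gives $\mathbb E\phi_i\le\delta$.

Now let user $i$ be in round $t+1$, and take $w=e^\epsilon/\Lambda_{t+1}$. Since $2c_{t+1}=1+c_t$,
$$nw^2\Lambda_t=1,\qquad e^{-\epsilon}/n\le w\le n^{-1/2}\le1/2 .$$
Since $W_i'(a\mid g)\ge wW_i(a\mid g,v)$, privacy at $p'$ gives
$$\mathbb E_{p'}\phi_i\le\delta/w.\tag{13}$$

It remains to change measure from $p'$ to $p$. For a user $l$ of round $s\le t$, put
$$\tilde W_l(a)=\min\{W_l(a\mid g,v),\Lambda_sW_l(a\mid g')\},\qquad x_l=w\theta_g\frac{\tilde W_l(A_l)-W_l(A_l\mid g)}{\bar W_l(A_l)} .$$
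Then $x_l\ge-w\ge-1/2$ and $\bar W_l'(A_l)\ge(1+x_l)\bar W_l(A_l)$. So $U=\prod_l(1+x_l)$ is at most the likelihood ratio of $H_{t+1}$ under $p'$ versus $p$. By (13), $\mathbb E_p[\phi_iU]\le\delta/w$.

The measure $\tilde W_l$ has mass $1-\phi_l$ and is at most $(\Lambda_t/\tau)\bar W_l$. Order the users by round, and let $\mathbb E_l$ denote expectation under $p$ given $R$ and the answers before $l$. Then
$$\mathbb E_lx_l=-w\theta_g\phi_l,\qquad\mathbb E_lx_l^2\le w^2\Big(\frac{\Lambda_t}\tau+1\Big)\le\frac2{n\tau}.$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence $\mathbb E_l(1+x_l)^{-1}\le\exp(w\phi_l+4/(n\tau))$. Successive conditioning gives
$$\mathbb E_p\big[U^{-1}e^{-w\sum_l\phi_l}\big]\le e^{4/\tau}.$$

Let $\mathcal A=\{w\sum_l\phi_l\le1\}$. By the Cauchy–Schwarz inequality and $\phi_i^2\le\phi_i$,
$$\mathbb E_p[\phi_i\mathbf 1_{\mathcal A}]\le\sqrt{\mathbb E_p[\phi_iU]\;\mathbb E_p[U^{-1}\mathbf 1_{\mathcal A}]}\le\sqrt{e^{1+\epsilon+4/\tau}\,n\delta}.$$
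By Markov's inequality and the induction hypothesis, $\Pr_p(\mathcal A^c)\le wn\delta_t\le\sqrt n\,\delta_t$. Taking $C=e^{(1+\epsilon+4/\tau)/2}$ in the definition of $\delta_t$, we conclude that
$$\mathbb E_p\phi_i\le\sqrt n\,\delta_t+C\sqrt{n\delta}\le\delta_{t+1}.\qquad\blacksquare$$

## Appendix B. The Scheme: Proof of Theorem 2

By (7), calibration uses $k(r-1)n_0\le\eta n$ users. Let $\nu^{(t)}$ be the distribution of the first $j_t$ bits of the message in group $g$. Call the calibration step $(g,t)$ *successful* if
$$|\hat P(y)-\theta_g\nu^{(t)}(y)|\le\zeta\bar u^{(t)}(y)\quad\text{for all }y.$$

**Lemma 1.** *With probability at least $1-\delta$, all steps are successful. After a successful step,*
$$\frac{\nu^{(t)}}{1+\eta^2}\le\hat\nu^{(t)}\le\nu^{(t)}+\eta^2\bar u^{(t)},\qquad\nu^{(t)}\le3u^{(t)}.\tag{14}$$

*Proof.* After a successful step, $\hat P+\zeta\bar u^{(t)}$ lies between $\theta_g\nu^{(t)}$ and $\theta_g\nu^{(t)}+2\zeta\bar u^{(t)}$. Its sum therefore lies in $[\theta_g,\theta_g+2\zeta]$. Since $2\zeta\le\theta_g\eta^2$ and $u^{(t)}\ge\hat\nu^{(t)}/2$, we obtain (14).

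Now condition on a history with $\nu^{(t-1)}\le3u^{(t-1)}$, which holds trivially for $t=1$. Fix $y$ and write $u=u^{(t-1)}(y^-)$, so that $u\ge2^{-j_{t-1}}/2$. The summands in (11) are i.i.d. and lie in $[-1,1]$. Their mean is $\gamma\theta_g\nu^{(t)}(y)$, because the signs at distinct strings are independent. Their second moment is $\Pr(a_i=y^-)\le(1+2\gamma)u$.

Apply Bernstein's inequality with deviation $z=\gamma\zeta\bar u^{(t)}(y)\le u$. By (10), the probability of failure at $y$ is at most
$$2\exp\Big(-\frac{n_0z^2}{6u}\Big)\le2\exp\Big(-\frac{n_0\gamma^2\zeta^2}{12\cdot2^{2j_t-j_{t-1}}}\Big)\le\frac\delta{krM}.$$
Summing over $y$, $g$ and the first failed round proves the lemma. $\blacksquare$

In group $g$, the randomized message $\mathring Y_i$ has distribution $s_g=(1-\eta)\nu_g+\eta\bar u_g$, which is at least $\eta\bar u_g$. If all steps are successful, (14) gives $s_g/(1+\eta^2)\le\hat s_g\le(1+\eta)s_g$. After rounding,
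$$e^{-2\eta}\le s_g(y)/\check s_g(y)\le e^{2\eta}\quad\text{for all }g,y.\tag{15}$$

**1) Communication.** A calibration answer has at most $m+1$ bits. A final answer has at most $\lceil\log K\rceil+k$ bits.

**2) Privacy.** Fix a user. Condition on $R$ and the earlier rounds, and suppose that all earlier steps were successful.

In calibration step $(g,t)$, a user outside group $g$ answers $(a,a')$ with probability $u^{(t-1)}(a)/2$. By (14), a user in group $g$ does so with between $1-\gamma$ and $1+5\gamma$ times this probability. Both factors lie in $[e^{-\epsilon},e^\epsilon]$.

In the last round, writing $y=q_i(g,a)$,
$$\Pr(A_i=a\mid G_i=g,q_i)=\frac{s_g(y)}{K\check s_g(y)} .$$
By (15), the likelihood ratios of $A_i$ between groups are at most $e^{4\eta}$. Those of $B_i$ are at most $e^{\epsilon'}$, and the two reports are independent given $G_i$.

In both cases, the answer has likelihood ratios at most $e^\epsilon$. The history is independent of $X_i$, and it contains a failed step with probability at most $\delta$. The rest of the transcript depends on $X_i$ only through this user's answer. This proves (3).

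**3) Accuracy.** Condition on successful calibration. For every $B$ we have $\sum_g\omega_g(B)=1$ and $\sum_g\omega_g(B)^2=\kappa'$. Also, $\Pr(B_i=B\mid G_i=g)=k\omega_g(B)/\binom k\ell$. By symmetry, $\mathbb E[\omega_g(B_i)\mid G_i]$ equals $\kappa'$ if $G_i=g$, and $(1-\kappa')/(k-1)$ otherwise. Hence $\mathbb E[\chi_g(B_i)\mid G_i]=\mathbf 1\{G_i=g\}$.

If $G_i\ne g$, then row $g$ of $q_i$ is independent of $(A_i,B_i)$. So $q_i(g,A_i)$ has distribution $\check s_g$, and $Z_{i,g}$ has mean zero. If $G_i=g$, then $q_i(g,A_i)$ has distribution $s_g$, and $Z_{i,g}$ has mean
$$\frac{\psi[s_g]-\psi[\check s_g]}{1-\eta}+\tilde\psi_g=\psi_g .$$
Thus the vectors $(Z_{i,g})_g$ are i.i.d. with mean $(\theta_g\psi_g)_g$.

In both cases, (15) gives $\mathbb E\big[\|\psi(q_i(g,A_i))-\psi[\check s_g]\|^2\,\big|\,G_i,B_i\big]\le e^{2\eta}$. It also gives $\|\tilde\psi_g-\psi_g\|\le C\eta$. On $[\epsilon/2,\epsilon]$, the function $\kappa(\cdot)$ is Lipschitz and bounded away from $1/k$. So $|\kappa'-\kappa|\le C\eta$ and $|\chi_g|\le C$. Minkowski's inequality applied to (12) yields
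$$\Big(\mathbb E\sum_g\|Z_{i,g}\|^2\Big)^{1/2}\le\frac{e^\eta}{(1-\eta)\sqrt{\kappa'}}+C\big(\eta+\max_g\|\psi_g\|\big).$$

At least $(1-\eta)n$ of these vectors are averaged. The target lies in the unit ball, so the projection does not increase the error. It also bounds the squared error by $4$ when calibration fails. This proves (8). $\blacksquare$

## Appendix C. Optimal Error: Proof of Theorem 3

### A. The Upper Bound

We first construct an unbiased quantizer of the type used in [16], with the sharp constant.

**Lemma 2.** *Let $m\to\infty$, $m=o(D)$ and $\ln D=o(m)$. There is a list of $2^m$ points of $\{\pm1\}^D$ whose convex hull contains $[-\alpha,\alpha]^D$, where $\alpha^2=(2-o(1))(m\ln2)/D$.*

*Proof.* Put $T=4D^3$. Let $\alpha_0$ be the largest number of the form $1-2h/D$, with $h$ an integer, such that
$$D(\alpha_0^2/2+\alpha_0^4)\le m\ln2-\ln(2T(D+1)).$$
Then $\alpha_0^2=(2-o(1))(m\ln2)/D$.

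Draw $2^m$ independent uniform points, and fix $v\in\{\pm1\}^D$. By the standard entropy bound on binomial coefficients, each point is at Hamming distance $h$ from $v$ with probability
$$2^{-D}\binom Dh\ge\frac{e^{-D(\alpha_0^2/2+\alpha_0^4)}}{D+1}\ge\frac{2T}{2^m}.$$
By Chernoff's bound, at least $T$ points are at this distance, except with probability $e^{-T/4}$. The first $T$ of them are i.i.d. with mean $\alpha_0v$. By Hoeffding's inequality, their average is within $1/D$ of $\alpha_0v$ in every coordinate, except with probability $2De^{-2D}$. A union bound over $v$ shows that some list has this property for all $v$.

Given $x\in\mathbb R^D$, take $v$ to be its sign vector. Some point of the list then has inner product at least $(\alpha_0-1/D)\|x\|_1$ with $x$. By the separating hyperplane theorem, the lemma holds with $\alpha=\alpha_0-1/D$. $\blacksquare$

Write $L=L(n/d)$, so that $L\to\infty$ and $L\le\ln n=o(d)$. Choose
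$$\eta=\frac1L,\qquad D=\big\lceil\min\{L^2,\sqrt{Ld}\}\big\rceil,\qquad m=\big\lfloor\min\{b-3\log L,\ c_r\log(n/d)-8\log\ln n\}\big\rfloor .$$
Then $m\ln2=(1-o(1))L$ and $D=o(d)$, and Lemma 2 applies.

Split the coordinates into $\lceil d/D\rceil$ blocks of length $D$, padding the last block with ones. Assign to each block its own $n_1=(1+o(1))nD/d$ users. Each user maps their block $v$ to a random point of the list with mean $\alpha v$. The message is the index of this point, and $\psi$ returns the point divided by $\sqrt D$. Thus $\|\psi_g\|\le\alpha=o(1)$.

Run Calibrated Q&A on all blocks in parallel. Condition (7) holds with $n_1$ users, because $n_1\ge n/d$ while its right side is $o(n/d)$. Each user sends at most $b$ bits. Privacy holds because the blocks use disjoint users.

Multiply each output by $\sqrt D/\alpha$. By (8), this estimates $\mathbb E\mathbf S/n$ with mean square error at most
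$$\Big\lceil\frac dD\Big\rceil\frac D{\alpha^2}\cdot\frac{1+o(1)}{\kappa n_1}=(1+o(1))\frac{d^2}{2\kappa nL}.$$
Finally, $\mathbb E\|\mathbf S/n-\mathbb E\mathbf S/n\|^2\le d/n=o(d^2/(nL))$. The triangle inequality in $L^2$ gives the upper bound in (9).

### B. Tools for the Lower Bounds

From now on $\theta$ is uniform. Put $a=(d/n)^{1/4}$, which tends to zero, and let $\mu=(\mu_1,\dots,\mu_k)\in[-a,a]^{kd}$. Let $P_{\mu_g}$ be the product distribution on $\{\pm1\}^d$ with mean $\mu_g$. It gives every point probability at least $4^{-d}$. Its score has coordinates $(v_j-\mu_{g,j})/(1-\mu_{g,j}^2)$. We use four facts.

**(a) Means and divergence.** A distribution $\lambda$ on $\{\pm1\}^d$ with mean $x$ satisfies $\|x-\mu_g\|^2\le2\,\mathrm{KL}(\lambda\|P_{\mu_g})$. This follows from Pinsker's inequality in each coordinate and superadditivity of the divergence from a product distribution.

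**(b) Scores.** Let an observation $O$ be produced from independent inputs by a channel that does not depend on $\mu$. Suppose the inputs remain independent given $O$. If $\dot\ell_j$ is the score of input $j$, then the score of $O$ is $\sum_j\mathbb E[\dot\ell_j\mid O]$. For $j\ne j'$, conditional independence gives
$$\mathbb E\big\langle\mathbb E[\dot\ell_j\mid O],\mathbb E[\dot\ell_{j'}\mid O]\big\rangle=\mathbb E\langle\dot\ell_j,\dot\ell_{j'}\rangle=0.$$
So the Fisher information matrix of $O$ has trace $\mathcal I(\mu)=\sum_j\mathbb E\|\mathbb E[\dot\ell_j\mid O]\|^2$.

**(c) The van Trees inequality [18].** Let $O$ take finitely many values, with positive probabilities that are smooth in $\mu$. Give the coordinates of $\mu$ independent priors with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. Then every estimator satisfies
$$\mathbb E\|\hat\mu(O)-\mu\|^2\ge\frac{(kd)^2}{\sup_\mu\mathcal I(\mu)+kd\pi^2/a^2}.$$
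Here $d/a^2=o(n)$. Taking $\hat\mu=k\hat{\mathbf S}/n$ shows that, for $\Gamma$ bounded away from zero,
$$\sup_\mu\mathcal I(\mu)\le(2+o(1))n\Gamma\quad\Longrightarrow\quad\mathbb E\Big\|\frac{\hat{\mathbf S}}n-\frac\mu k\Big\|^2\ge(1-o(1))\frac{d^2}{2n\Gamma}.\tag{16}$$

**(d) The posterior of the group.** For $0<\xi\le1$, let $\mathcal B_i$ be the event $\max_gF_i(g)>e^{\epsilon+\xi}\min_gF_i(g)$. Put $\omega_{ig}=\Pr(G_i=g\mid\Pi)=F_i(g)/(k\bar F_i)$. For every $p$,
$$\Pr(\mathcal B_i)\le C\delta/\xi,\qquad\sum_g\omega_{ig}^2\le\kappa(\epsilon+\xi)\ \text{ outside }\mathcal B_i.\tag{17}$$

To prove the first claim, let $E=\{F_i(g)>e^{\epsilon+\xi}F_i(g')\}$. By (2) and (3), $\Pr(E\mid G_i=g)\le e^{-\xi}\Pr(E\mid G_i=g)+\delta$. A second use of (3) bounds $\Pr(E)$ by $C\delta/\xi$. Now sum over $g,g'$.

Outside $\mathcal B_i$, the vector $(F_i(g))_g$ is a multiple of a point of the box $[1,e^{\epsilon+\xi}]^k$. So $(\omega_{ig})_g$ is a convex combination of the normalized corners of this box. Convexity of the squared norm gives the second claim.

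### C. The First Lower Bound

Take $p_g=P_{\mu_g}$ and $O=\Pi$. By (1), the records remain independent given $\Pi$. Define the information density
$$\imath_i=\ln\frac{f_i(X_i)}{\bar F_i}=\ln\frac{\Pr(X_i\mid\Pi)}{\Pr(X_i)}\le\ln k+d\ln4\le Cd .$$

Given $\Pi$ and $G_i=g$, the posterior of $V_i$ has divergence $\mathbb E[\imath_i\mid\Pi,G_i=g]-\ln(k\omega_{ig})$ from $p_g$. Moreover, $\sum_g\omega_{ig}^2\ln\frac1{k\omega_{ig}}\le1$. Therefore (a) and (b) give
$$\mathcal I(\mu)\le\frac1{(1-a^2)^2}\sum_{i,g}\mathbb E\Big[\omega_{ig}^2\,\big\|\mathbb E[V_i\mid\Pi,G_i=g]-\mu_g\big\|^2\Big]\le\frac2{(1-a^2)^2}\sum_i\big(1+\mathbb E[\omega_{iG_i}\imath_i]\big).\tag{18}$$
We bound the last sum in two ways, both uniform in $\mu$. Take $\xi=1/\ln n$ in (17), and note that $\mathbb E[\omega_{iG_i}\mid\Pi]=\sum_g\omega_{ig}^2$.

*Using Theorem 1.* Fix $(g,v)$ and $g'\ne g$, and let $E=\{f_i(g,v)>2k\Lambda_r\bar F_i\}$. Since $k\bar F_i\ge F_i(g')$, we have
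$$\Lambda_r\Pr(E\mid G_i=g')\le\tfrac12\Pr(E\mid X_i=(g,v)).$$
Combining this with (6) and averaging over $(g,v)$ gives
$$\Pr\big(\imath_i>\ln(2k\Lambda_r)\big)\le2\delta_r=O(1/n),\tag{19}$$
where the last step uses (5). Hence
$$\mathbb E[\omega_{iG_i}\imath_i]\le\ln(2k\Lambda_r)\,\mathbb E\sum_g\omega_{ig}^2+O(d/n)\le(\kappa+o(1))\,c_r\ln n+O(1).$$

*Using communication.* Since $f_i\le1$, we have $\imath_i\le\ln(1/\bar F_i)$. By (1), $\sum_i\mathbb E\ln(1/\bar F_i)=H(\Pi\mid R)\le nb\ln2$. Hence
$$\sum_i\mathbb E[\omega_{iG_i}\imath_i]\le\kappa(\epsilon+\xi)\,nb\ln2+Cd\sum_i\Pr(\mathcal B_i)=(\kappa+o(1))\,nb\ln2 .$$

So (16) applies with $\Gamma=\kappa L(n)$. Also, $\mathbb E\|\mathbf S/n-\mu/k\|^2\le d/n=o(d^2/(n\Gamma))$. The triangle inequality gives
$$\mathcal E_r^*\ge(1-o(1))\frac{d^2}{2\kappa nL(n)}.$$
For $r=1$, the same argument applies with $\Gamma=O(1)$ and gives $\mathcal E_1^*=\Omega(d^2/n)$.

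### D. The Second Lower Bound

Here we use value distributions supported on only about $n/d$ points. Put $\Gamma=\ln(n/d)$ and $N=\lceil n\Gamma^2/d\rceil$, so that $\ln N=(1+o(1))\Gamma$.

Given $\mu$, draw independent points $z_{g,j}\sim P_{\mu_g}$ for $g\in[k]$ and $j\in[N]$. Let $p_g$ be the empirical distribution of $z_g=(z_{g,1},\dots,z_{g,N})$. Equivalently, $V_i=z_{G_i,J_i}$, where the $J_i$ are independent and uniform on $[N]$. The scheme is private for every realization of $z$.

We give the estimator the larger observation $O=(\Pi,(G_i,J_i)_{i\le n})$. By (1), its likelihood is a product of functions of the individual points $z_{g,j}$. So these points remain independent given $O$. For fixed $\mu$, facts (a) and (b) give
$$\frac{(1-a^2)^2}2\,\mathcal I(\mu)\le\sum_{g,j}I(z_{g,j};O)\le I(z;O)\le I(z;\Pi)+n\ln(kN).\tag{20}$$

We claim that privacy forces $I(z;\Pi)=O(n)$. Write $z_{-g}$ for the points of the groups other than $g$. By independence, $I(z;\Pi)\le\sum_gI(z_g;\Pi\mid z_{-g})$.

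Fix $g$, $z_{-g}$ and $g'\ne g$. Let $P_z$ be the distribution of $\Pi$ given $z$, and let $\bar P$ be its average over $z_g$. Define
$$Q(\pi)=\rho(\pi)\prod_iF_i(g').$$
This is the distribution the transcript would have if all users were in group $g'$. It does not depend on $z_g$.

Take $\xi=1$ in (17). Outside $\bigcup_i\mathcal B_i$, we have $P_z\le e^{n(\epsilon+1)}Q$, and so
$$\ln\frac{P_z(\Pi)}{\bar P(\Pi)}\le n(\epsilon+1)+\frac{Q(\Pi)}{\bar P(\Pi)} .$$
The last ratio has expectation at most one. On $\bigcup_i\mathcal B_i$, the left side is at most $\ln(1/\Pr(z_g))\le Nd\ln4$. Since $\delta\le n^{-2}$ and $Nd\le2n\Gamma^2$,
$$I(z_g;\Pi\mid z_{-g})\le n(\epsilon+1)+1+Cn\delta Nd=O(n).$$
This proves the claim.

By (20), $\mathcal I(\mu)\le(2+o(1))n\Gamma$ uniformly in $\mu$, so (16) applies. Moreover,
$$\mathbb E\Big\|\frac{\mathbf S}n-\frac\mu k\Big\|^2\le\frac dn+\frac dN=o\Big(\frac{d^2}{n\Gamma}\Big).$$
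The relative error averaged over $\mu$ and $z$ is therefore at least $(1-o(1))d^2/(2n\ln(n/d))$. This completes the proof of (9).

If $d=n^{o(1)}$ or $b\ln2\le c_r\ln(n/d)$, then $L(n/d)=(1-o(1))L(n)$, and the two sides of (9) agree to first order. Otherwise $L(n/d)=c_r\ln(n/d)$, and their ratio is at most $(1+o(1))/(\kappa c_r)\le2k+o(1)$. $\blacksquare$

## Appendix D. Proof of Corollary 1

*Part 1.* The derivation of (19) applies to the uniform instance, where $\imath_i\le Cd\le Cn$. Hence
$$I(V_i;\Pi)\le I(X_i;\Pi)=\mathbb E\,\imath_i\le c_r\ln n+O(1).$$

The lower bound is trivial for $r=1$. For $r\ge2$, apply Theorem 2 with $\eta=1/\ln n$, taking $Y_i$ to be the first $m=\lfloor c_r\log n-8\log\ln n\rfloor$ bits of $V_i$. At least $(1-\eta)n$ users answer in the last round. For each of them, $(\Pi,G_i)$ determines $\mathring Y_i$, which equals $Y_i$ with probability at least $1-\eta$. Fano's inequality gives
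$$I(V_i;\Pi)\ge I(Y_i;\mathring Y_i)-\ln k\ge(1-\eta)m\ln2-\ln(2k)=(c_r-o(1))\ln n .$$

*Part 2.* Let $Y_i$ be the index of $V_i$, so that $M\le2|\mathcal V|$, and let $\psi$ map each message to the corresponding standard basis vector. Take $\eta$ constant and $\lceil\log m\rceil+2$ rounds. Then (7) holds for large $n$, and (8) is $O(1/n)$. $\blacksquare$

## References

[1] C. Naim, R. G. L. D'Oliveira, and S. El Rouayheb, "Private multi-group aggregation," arXiv:2106.04467, 2021.

[2] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

[3] J. Geumlek and K. Chaudhuri, "Profile-based privacy for locally private computations," arXiv:1903.09084, 2019.

[4] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[5] M. Lopuhaä-Zwakenberg and J. Goseling, "The privacy-utility tradeoff of robust local differential privacy," arXiv:2101.09139, 2021.

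[6] M. Aliakbarpour, S. Chaudhuri, T. A. Courtade, A. Fallah, and M. I. Jordan, "Enhancing feature-specific data protection via Bayesian coordinate differential privacy," arXiv:2410.18404, 2024.

[7] M. Juarez and A. Korolova, "'You can't fix what you can't measure': Privately measuring demographic performance disparities in federated learning," arXiv:2206.12183, 2022.

[8] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and minimax bounds: Sharp rates for probability estimation," arXiv:1305.6000, 2013.

[9] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[10] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," arXiv:1902.00582, 2019.

[11] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," in *Proc. NeurIPS*, 2020.

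[12] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," in *Proc. EUROCRYPT*, 2019, arXiv:1808.01394.

[13] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, 2016.

[14] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[15] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta, "Practical locally private heavy hitters," in *Proc. NeurIPS*, 2017.

[16] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," arXiv:1911.07971, 2019.

[17] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
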